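# Tight Query Bounds for Convex Halfspaces on Unweighted Planar and Bounded-Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case query complexity of learning geodesically convex halfspaces on connected, undirected, unweighted graphs that are planar or have bounded treewidth. For treewidth at most $t\ge3$ and diameter at most $D\ge2$, the worst-case number of label queries needed beyond the minimum hull set size is $\Theta((t-1)^D)$, with absolute constants. For planar graphs it is $\Theta(2^D)$. The lower bounds come from one explicit construction. They contradict a bound of Thiessen and Gärtner [2021] that is linear in the treewidth and logarithmic in the diameter. The matching upper bounds come from a new analysis of their algorithm, which applies to unweighted graphs excluding any fixed minor.

## 1 Introduction

A halfspace of a graph is a vertex set such that both it and its complement are closed under taking shortest paths. An active learner knows the graph and has to identify a hidden halfspace by querying vertex labels. The query complexity $\operatorname{qc}(G)$ is the number of queries this takes in the worst case.

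Thiessen and Gärtner [2021] proposed an algorithm with two phases. The first finds an edge with differently labelled endpoints, if there is one. It uses at most $h(G)+\lceil\log d(G)\rceil$ queries, where $h(G)$ is the minimum hull set size and $d(G)$ is the diameter. The second queries vertices whose labels have not yet been deduced. For unweighted graphs, their Corollary 6 states that

$$\operatorname{qc}(G)\le h(G)+\lceil\log d(G)\rceil+2\operatorname{tw}(G). \tag{1}$$

We ask for the best possible bound in terms of these three parameters. For a graph family $\mathcal G$, let

$$q_{\mathcal G}(D)=\sup\{\operatorname{qc}(G)-h(G)\mid G\in\mathcal G\text{ connected and unweighted},\ d(G)\le D\}.$$

Our contributions, for all $D\ge2$, are the following.

1. For treewidth at most $t$ with $t\ge3$, we prove
$$(t-1)^D-2\ \le\ q_{\mathcal G}(D)\ \le\ 181\,(t-1)^D .$$
So (1) is false. The true dependence on the diameter is exponential, and the treewidth determines the base. For treewidth at most two, (1) holds up to an additive constant.
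2. For planar graphs we prove $q_{\mathcal G}(D)=\Theta(2^D)$. If a 3-connected graph on $s\ge5$ vertices is excluded as a minor, the base lies between $s-3$ and $2(s-3)$. It equals $s-3$ for $s\le8$.
3. The algorithm of Thiessen and Gärtner attains all these upper bounds when started from a minimum hull set, however it chooses its queries in the second phase.

For the upper bounds, we show that suitably spaced queries of the second phase give rise to a minor with two additional universal vertices. We then take independent sets in such minors, once for each possible distance.

## 2 Convexity on graphs

Unless stated otherwise, graphs are finite, simple, undirected and unweighted. The input graph $G=(V,E)$ is connected and has at least two vertices. Logarithms are to base two.

The *interval* between two vertices is $I(x,y)=\{z\mid d(x,z)+d(z,y)=d(x,y)\}$. A set is *convex* if it contains the interval between any two of its vertices. It is a *halfspace* if its complement is convex as well. We write $\sigma(S)$ for the smallest convex superset of $S$, and call $S$ a *hull set* if $\sigma(S)=V$. The *extension* of $A$ away from $B$ is

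$$A/B=\{z\mid A\cap\sigma(B\cup\{z\})\ne\emptyset\}.$$

It contains $A$ and is monotone in both arguments. For an edge $\{a,b\}$, the set $a/b=\{a\}/\{b\}$ contains every vertex that is closer to $a$ than to $b$.

The hidden labelling $\lambda$ splits $V$ into complementary halfspaces $V_+$ and $V_-$, one of which may be empty. An edge between them is a *cut edge*. We define $\operatorname{qc}(G)$ as the least number of queries with which a deterministic adaptive algorithm identifies every such labelling.

**Fact** [Thiessen and Gärtner, 2021].

1. If $\{x,y\}$ is a cut edge and $d(z,x)<d(z,y)$, then $\lambda(z)=\lambda(x)$.
2. If $A\subseteq V_+$ and $B\subseteq V_-$, then $\sigma(A/B)\subseteq V_+$ and $\sigma(B/A)\subseteq V_-$.

*Proof.* In the first claim $x\in I(z,y)$, so $z$ and $y$ cannot share a label. In the second, any $z\in V_-$ has $\sigma(B\cup\{z\})\subseteq V_-$ and therefore lies outside $A/B$. Thus $A/B$ and its hull lie in $V_+$. The other inclusion is symmetric. ∎

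Let $K_2\vee M$ be the graph obtained from $M$ by adding two vertices that are adjacent to each other and to all of $M$. Write $\alpha(M)$ for the independence number. Our upper bound uses the parameter

$$\kappa(G)=\max\left\{\frac{|V(M)|}{\alpha(M)}\ \middle|\ M\text{ is non-empty and }K_2\vee M\text{ is a minor of }G\right\},$$

with $\kappa(G)=1$ if there is no such $M$. If all these graphs $M$ are $k$-colourable, then $\kappa(G)\le k$.

## 3 Active learning halfspaces

### 3.1 Upper bounds

We analyse the following procedure.

> **Algorithm 1** [Thiessen and Gärtner, 2021]
>
> 1. Query a minimum hull set. If only one label occurs, output the corresponding constant labelling.
> 2. Bisect a shortest path between two differently labelled vertices to obtain a cut edge $\{a,b\}$ with $a\in V_+$.
> 3. Set $(A,B):=(\sigma(a/b),\sigma(b/a))$.
> 4. As long as some vertex lies outside $A\cup B$, query an arbitrary such vertex, add it to $A$ or $B$ according to its label, and set $(A,B):=(\sigma(A/B),\sigma(B/A))$.
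> 5. Output $(A,B)$.

The output is correct by Fact 2. Steps 1 and 2 take at most $h(G)+\lceil\log d(G)\rceil$ queries. To bound step 4, we first describe it in purely metric terms.

Call a sequence of cut edges $(u_1,w_1),\dots,(u_m,w_m)$ *elusive* if all $u_j$ have the same label and

$$I(u_p,u_q)\cap I(w_i,u_j)=\emptyset\qquad\text{whenever } i,p,q<j. \tag{2}$$

The indices $i,p,q$ need not be distinct. Every subsequence of an elusive sequence is elusive. The *spread* of the sequence is $\max_{i,j}d(u_i,u_j)$.

**Lemma 1.** If step 4 makes $N$ queries, then there is an elusive sequence of length at least $N/6$.

*Proof.* Let $v_1,\dots,v_N$ be these queries. Let $L_j$ be the set $A\cup B$ just before $v_j$ is queried, and let $L_{N+1}=V$. These sets increase, and $v_j\in L_{j+1}\setminus L_j$. The update rule gives two properties.

- **(H)** If $x,y\in L_j$ have the same label, then $I(x,y)\subseteq L_j$.
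- **(E)** If $j\le N$, the vertices $x,y\in L_j$ have different labels, and $y\in I(x,z)$, then $z\in L_{j+1}$.

Fix $j$ and write $\{a,b\}=\{a_j,b_j\}$, where $b_j$ has the label of $v_j$. Since $v_j\notin L_1$, it is equidistant from $a_j$ and $b_j$. Choose $u_j\in I(v_j,a_j)\cap I(v_j,b_j)$ as far from $v_j$ as possible. Then $u_j$ is also equidistant from $a_j$ and $b_j$. It has the label of $v_j$, and it lies in $L_{j+1}$ by (H).

Let $w_j$ be the neighbour of $u_j$ on a shortest path to $a_j$. It lies in $I(v_j,a_j)$ and is farther from $v_j$ than $u_j$ is. Hence $w_j\notin I(v_j,b_j)$, which means $d(w_j,a_j)<d(w_j,b_j)$. So $w_j$ lies in $L_1$ and has the label of $a_j$. In particular, $\{u_j,w_j\}$ is a cut edge.

Now let $i,p,q\le j-3$, and let $v_i,v_p,v_q,v_j$ share a label. Suppose that $z\in I(u_p,u_q)\cap I(w_i,u_j)$. By (H), we have $z\in L_{j-2}$. Applying (E) to $w_i$ and $z$ gives $u_j\in L_{j-1}$. Applying (E) to $a_j$ and $u_j$ gives $v_j\in L_j$, a contradiction.

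Grouping the indices by the label of $v_j$ and by $j$ modulo 3 therefore yields six elusive sequences. ∎

In the next two lemmas we fix an elusive sequence indexed by $0,1,\dots,m$ and use $(u_0,w_0)$ as a root. By symmetry, assume $u_j\in V_-$ and $w_j\in V_+$. For distinct $i,j\ge1$ define

$$\ell_j=d(u_0,u_j),\qquad F_j=I(u_j,u_0)\cap I(u_j,w_0),\qquad g_{ij}=\ell_i+\ell_j-d(u_i,u_j).$$

**Lemma 2.**

1. For $0\le i<j$, we have $u_i\ne u_j$ and $d(w_i,u_j)=d(u_i,u_j)$.
2. The sets $F_j$ are pairwise disjoint, and their vertices are equidistant from $u_0$ and $w_0$.
3. For distinct $i,j\ge1$, we have $1\le g_{ij}<2\min\{\ell_i,\ell_j\}$.

*Proof.* Taking $p=q=i$ in (2) gives $u_i\notin I(w_i,u_j)$. Convexity gives $w_i\notin I(u_i,u_j)$. As $u_i$ and $w_i$ are adjacent, the first claim follows.

In particular $d(w_0,u_j)=\ell_j$, so each $z\in F_j$ is at distance $\ell_j-d(u_j,z)$ from both $u_0$ and $w_0$. For $i<j$, the set $F_i\cap F_j$ lies in $I(u_0,u_i)\cap I(w_0,u_j)$, which is empty by (2).

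The triangle inequality gives $0\le g_{ij}\le2\ell_i$. If $g_{ij}=0$, then $w_0\in I(u_i,u_j)$, contradicting convexity. If $g_{ij}=2\ell_i$, then $u_i\in F_i\cap F_j$, contradicting the second claim. The same argument applies to $\ell_j$. ∎

The following lemma is the core of the upper bound.

**Lemma 3.** Let $g\ge1$ be an integer. Let $J\subseteq\{1,\dots,m\}$ satisfy $2\ell_j>g$ for all $j\in J$, and $g_{ij}\le g$ for all distinct $i,j\in J$. Let $M$ be the graph on $J$ whose edges are the pairs with $g_{ij}=g$. Then $K_2\vee M$ is a minor of $G$.

*Proof.* For $j\in J$ put

$$\varphi_j(z)=\ell_j-d(u_j,z),\qquad Z_j=\{z\mid\varphi_j(z)\ge g/2\}.$$

Thus $Z_j$ is a ball around $u_j$. The triangle inequality gives two observations.

- **(a)** We have $\varphi_j(z)\le d(z,u_0)$, with equality exactly when $z\in I(u_j,u_0)$. The same holds with $w_0$ in place of $u_0$.
- **(b)** For $i\ne j$, we have $\varphi_i(z)+\varphi_j(z)\le g_{ij}\le g$. Consequently, any $z\in Z_i\cap Z_j$ has $\varphi_i(z)=\varphi_j(z)=g/2$ and lies in $I(u_i,u_j)\subseteq V_-$.

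Let $W_+$ be the set of vertices closer to $w_0$ than to $u_0$, and $W_-$ the set of those closer to $u_0$ than to $w_0$. By Fact 1, $W_+\subseteq V_+$ and $W_-\subseteq V_-$. Our branch sets are

$$X=\{z\in W_+\mid d(z,w_0)<g/2\},\qquad Y=\{z\in W_-\mid d(z,u_0)\le g/2\},$$

$$C_j=F_j\cup\Big(Z_j\setminus\Big(Y\cup\bigcup_{i\in J,\ i<j}Z_i\Big)\Big)\qquad\text{for } j\in J.$$

From (a), (b) and $Y\subseteq V_-$ we get a third observation.

- **(c)** If $\varphi_j(z)>g/2$, or if $z\in Z_j\cap V_+$, then $z\in C_j$.

*The branch sets are disjoint.* The sets $X$ and $Y$ have different labels. By Lemma 2, the sets $F_j$ avoid $X$, $Y$ and each other. Each $Z_j$ avoids $X$ by (a). By the definition of $C_j$, it only remains to exclude a vertex $z\in F_j\cap Z_i$ with $i\ne j$. By (a) and (b), such a vertex satisfies

$$d(z,u_0)=d(z,w_0)=\varphi_j(z)\le g-\varphi_i(z)\le g/2\le\varphi_i(z).$$

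Then both inequalities in (a) are tight for $i$. So $z\in F_i\cap F_j$, which is impossible.

*The branch sets are connected.* A shortest path from a vertex of $W_+$ to $w_0$ stays in $W_+$. Hence $X$ is connected, and it contains $w_0$. Likewise $Y$ is connected and contains $u_0$. A shortest path from a vertex of $F_j$ to $u_j$ stays in $F_j$. On a shortest path from a vertex of $Z_j$ to $u_j$, all vertices after the first have $\varphi_j>g/2$. So $C_j$ is connected by (c).

*The sets $X$ and $Y$ are adjacent to all other branch sets.* They are joined to each other by the edge $\{w_0,u_0\}$.

Follow a shortest path from $u_j$ to $w_0$. By (a), each of its vertices lies in $F_j$ or in $W_+$. Let $z$ be the vertex just before the path first enters $X$. Either $z\in F_j$, or $z\in W_+\setminus X$. In the second case $z\in V_+$ and $\varphi_j(z)=d(z,w_0)\ge g/2$. In both cases $z\in C_j$.

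Similarly, follow a shortest path from $u_j$ to $u_0$, and let $z$ be the vertex just before it first enters $Y$. Either $z\in F_j$, or $z\in W_-\setminus Y$ and $\varphi_j(z)=d(z,u_0)>g/2$. Again $z\in C_j$.

*The edges of $M$ are present.* Let $i<j$ in $J$ satisfy $g_{ij}=g$.

If $g$ is odd, take a shortest path from $u_i$ to $u_j$. Along it $\varphi_i+\varphi_j=g$, so at every vertex one of the two values exceeds $g/2$. By (c) the path lies in $C_i\cup C_j$. It therefore contains an edge between these sets.

If $g$ is even, put $\rho_i=\ell_i-g/2$ and $\rho_j=\ell_j-g/2$. These are the radii of $Z_i$ and $Z_j$, and both are positive. By Lemma 2, $d(w_i,u_j)=\rho_i+\rho_j$. On a shortest path from $w_i$ to $u_j$, let $x,z,y$ be the vertices at distances $\rho_i-1,\rho_i,\rho_i+1$ from $w_i$. Then $z\in Z_j$, and $y\in C_j$ by (c). There are two cases.

- Suppose $z\in V_+$. Then $z\in C_j$ by (c). Also $x\in I(w_i,z)\subseteq V_+$ and $d(x,u_i)\le\rho_i$, so $x\in C_i$ by (c). The edge $\{x,z\}$ joins $C_i$ and $C_j$.
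- Suppose $z\in V_-$. Fact 1 gives $d(z,u_i)\le d(z,w_i)=\rho_i$, so $z\in Z_i$. If $z\in Y$, then $z\in I(u_0,u_i)$ by (a). If $z\in Z_p$ for some $p\in J$ with $p<i$, then $z\in I(u_p,u_i)$ by (b). As $z\in I(w_i,u_j)$, both contradict (2). Hence $z\in C_i$, and the edge $\{z,y\}$ joins $C_i$ and $C_j$. ∎

**Lemma 4.** Let $\kappa(G)\le k$, and consider an elusive sequence of spread at most $D$. For every index $i$ and every $\ell$, at most $k^D$ indices $j>i$ satisfy $d(u_i,u_j)=\ell$.

*Proof.* Discard the terms before $i$ and use term $i$ as the root. Let $J_1$ be the set of indices to be counted. We construct sets $J_1\supseteq J_2\supseteq\dots\supseteq J_{D+1}$ with $|J_{\delta+1}|\ge|J_\delta|/k$, such that the vertices $u_j$ with $j\in J_\delta$ have pairwise distance at least $\delta$. For $J_1$, the distance condition holds by Lemma 2.

Suppose $J_\delta$ is given. If it has at most one element, put $J_{\delta+1}=J_\delta$. Otherwise let $g=2\ell-\delta$. All distinct $p,q\in J_\delta$ satisfy $1\le g_{pq}\le g<2\ell$, so Lemma 3 applies. The edges of its graph $M$ are exactly the pairs at distance $\delta$. Take $J_{\delta+1}$ to be a maximum independent set of $M$. It has at least $|J_\delta|/k$ elements because $\kappa(G)\le k$.

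Since the spread is at most $D$, we have $|J_{D+1}|\le1$. Thus $|J_1|\le k^D$. ∎

Summing over $\ell$ already bounds the length of the sequence by $1+Dk^D$. To remove the factor $D$, we count close pairs separately. The next lemma uses the sampling method of Clarkson and Shor [1989]. Bousquet et al. [2021] use a bound of the same kind for balls in minor-free graphs.

**Lemma 5.** Suppose every minor of $G$ has at most $\beta$ times as many edges as vertices. Let $r\ge1$ be an integer, let $U\subseteq V$, and let $\pi$ be the largest number of vertices of $U$ in a ball of radius $r$. Then at most $e\beta\pi|U|$ pairs of distinct vertices of $U$ have distance at most $2r$.

*Proof.* If $\pi\le1$ there are no such pairs, so assume $\pi\ge2$. Fix an order on $U$, and include each of its vertices in a sample $S$ independently with probability $1/\pi$. If $S\ne\emptyset$, assign each vertex of $G$ to a nearest vertex of $S$, preferring earlier ones in case of a tie. The resulting cells are connected. Contracting them gives a minor on $S$, whose expected number of edges is at most $\beta|U|/\pi$.

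Let $u$ precede $v$ in $U$, with $\delta=d(u,v)\le2r$. On a fixed shortest path from $u$ to $v$, let $x$ be the vertex at distance $\lfloor\delta/2\rfloor$ from $u$, and let $y$ be the next vertex. Suppose $u$ and $v$ are sampled and no other vertex within distance $r$ of $x$ is sampled. Then $x$ is assigned to $u$. Moreover $y$ is assigned to $v$, because $d(y,v)<d(y,u)$, $d(y,v)\le r-1$, and all other sampled vertices are at distance at least $r$ from $y$.

So $\{u,v\}$ is an edge of the minor with probability at least $\pi^{-2}(1-1/\pi)^{\pi-2}\ge1/(e\pi^2)$. The claim follows by linearity of expectation. ∎

**Theorem 6.** There is an absolute constant $C$ such that the following holds for every $k\ge2$. On every connected unweighted graph $G$ with $\kappa(G)\le k$, Algorithm 1 makes at most

$$h(G)+\lceil\log d(G)\rceil+C\,k^{d(G)}$$

queries. If in addition every minor of $G$ has at most $k^2$ times as many edges as vertices, one can take $C=180$.

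*Proof.* Since $\kappa(G)\le k$, the clique on $\lfloor k\rfloor+3$ vertices is not a minor of $G$. An $n$-vertex graph without a $K_s$ minor has $O(ns\sqrt{\log s})$ edges [Kostochka, 1984, Thomason, 1984]. So Lemma 5 applies with $\beta=ck^2$ for an absolute constant $c\ge1$. Put

$$\tau=\lceil2+\log(4ec)\rceil,\qquad C_0=4\tau+6.$$

As $k\ge2$, we have $e\beta k^{-\tau}\le1/4$.

We prove by strong induction on the integer $D\ge0$ that an elusive sequence of spread at most $D$ has length $m\le C_0k^D$. Assume $m\ge1$ and let $r=\lfloor(D-\tau)/2\rfloor$. Call a pair $i<j$ *close* if $d(u_i,u_j)\le2r$, and *far* otherwise.

The distances of far pairs take at most $\tau+1$ values. By Lemma 4, there are at most $m(\tau+1)k^D$ far pairs.

If $r\le0$, there are no close pairs. Otherwise, the vertices $u_j$ in any ball of radius $r$ determine an elusive subsequence of spread at most $2r\le D-\tau$. By induction there are at most $C_0k^{D-\tau}$ of them. By Lemma 5, the number of close pairs is then at most $e\beta C_0k^{D-\tau}m\le C_0k^Dm/4$.

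Counting all pairs and dividing by $m$ gives

$$\frac{m-1}{2}\le(\tau+1)k^D+\frac{C_0}{4}k^D.$$

Hence $m\le(2\tau+3)k^D+C_0k^D/2=C_0k^D$, which completes the induction.

Every elusive sequence has spread at most $d(G)$, so Lemma 1 proves the theorem with $C=6C_0$. Under the additional assumption we can use $c=1$, which gives $\tau=6$ and $C=180$. ∎

**Corollary 7.** On a connected unweighted graph with $\operatorname{tw}(G)\le2$, Algorithm 1 makes at most $h(G)+\lceil\log d(G)\rceil+12$ queries.

*Proof.* Suppose an elusive sequence has three terms, indexed $0,1,2$. By Lemma 2, we can apply Lemma 3 with $J=\{1,2\}$ and $g=g_{12}$. This gives a $K_4$ minor, contradicting $\operatorname{tw}(G)\le2$. So elusive sequences have length at most two, and Lemma 1 applies. ∎

### 3.2 Lower bounds

Fix integers $k,D\ge2$. Let $T$ be the rooted tree in which the root has $k+1$ children, every other inner vertex has $k$ children, and all leaves have depth $D$. Write $d_T$ for its distance. The graph $G_{k,D}$ has vertex set $V(T)$ and two kinds of edges:

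- a *long edge* between any two vertices at distance exactly two in $T$, and
- a *short edge* between each leaf and its parent.

Let $P$ be the set of vertices whose depth has the parity of $D-1$, and let $Q$ be its complement. We call $P$ and $Q$ the *sides*. The word *leaf* always refers to $T$, so all leaves lie in $Q$. Long edges stay within a side and short edges join the two sides.

A path of length $L$ in $G_{k,D}$ that uses $\mu$ short edges expands to a walk in $T$ of length $2L-\mu$. If its endpoints are $x$ and $y$, then

$$L\ge\frac{d_T(x,y)+\mu}{2}, \tag{3}$$

with equality only if the walk is the tree path from $x$ to $y$.

**Lemma 8.** The set $P$ is a halfspace of $G_{k,D}$, and so is $P\cup\{u\}$ for every leaf $u$.

*Proof.* Let $x$ and $y$ be on the same side. Taking every second vertex of their tree path gives a path of length $d_T(x,y)/2$. By (3), this is the unique shortest path. It stays on their side and has no leaf in its interior. Hence $P$, $Q$ and $Q\setminus\{u\}$ are convex.

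It remains to consider shortest paths from $u$ to a vertex $x\in P$. Going through the parent of $u$ gives a path of length $(d_T(u,x)+1)/2$. Every path from $u$ to $x$ has $\mu\ge1$. So by (3), every shortest path has $\mu=1$ and expands to the tree path. The only leaf on that tree path is $u$. Thus the short edge comes first, and the rest of the path lies in $P$. ∎

**Theorem 9.** For all integers $k,D\ge2$, the unweighted graph $G=G_{k,D}$ has the following properties:

- $d(G)=D$ and $h(G)\le k+2$,
- $\operatorname{tw}(G)\le k+1$, and every 3-connected minor of $G$ has at most $k+2$ vertices, and
- $\operatorname{qc}(G)\ge(k+1)k^{D-1}$.

A randomised algorithm that identifies each halfspace with probability at least $2/3$ makes at least $(k+1)k^{D-1}/3$ queries in expectation on the target $P$.

*Proof.* *Diameter.* Two vertices on the same side have distance $d_T(x,y)/2\le D$. Equality holds for leaves below different children of the root.

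Now let $x$ and $y$ be on different sides, with depths $p>q$. Choose a leaf $u$ in the subtree of $x$, and let $w$ be its parent. Write $\{u,w\}=\{x',y'\}$, where $x'$ is on the side of $x$. Then $x'$ lies in the subtree of $x$, and the depths of $x'$ and $y'$ sum to $2D-1$. Bounding $d_T(y',y)$ by the route through the root gives

$$d_T(x,x')+d_T(y',y)\le2D-1-p+q\le2D-2.$$

Using the short edge $\{x',y'\}$, we get $d(x,y)\le(2D-2)/2+1=D$.

*Hull set.* Let $x_0$ be the root and $x_1$ one of its children. Any path between them uses a short edge. Its expanded walk therefore visits a leaf and has length at least $2D-1$. So $d(x_0,x_1)=D$.

Let $x_0,x_1,\dots,x_D$ be any root-to-leaf path of $T$ through $x_1$. Descend along its even-indexed vertices, cross the edge $\{x_{D-1},x_D\}$, and ascend along its odd-indexed vertices. This is a path of length $D$ from $x_0$ to $x_1$ that visits every $x_i$. Hence $I(x_0,x_1)$ contains the whole subtree of $x_1$. The root and its $k+1$ children thus form a hull set.

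*Treewidth and minors.* Assign to each inner vertex of $T$ its closed neighbourhood in $T$ as a bag. This is a tree decomposition of $G$. Its bags have size $k+2$, and adjacent bags share two vertices. So $\operatorname{tw}(G)\le k+1$, and $G$ is a subgraph of a graph built by repeatedly gluing copies of $K_{k+2}$ along single edges. A 3-connected minor of two graphs glued along an edge is a minor of one of them. Hence every 3-connected minor of $G$ is a minor of $K_{k+2}$.

*Queries.* Let the target be $P$. An algorithm that leaves a leaf $u$ unqueried sees the same answers as it would on the target $P\cup\{u\}$, which is a halfspace by Lemma 8. A deterministic algorithm must therefore query all $(k+1)k^{D-1}$ leaves.

A randomised algorithm outputs $P$ with probability at least $2/3$ on the target $P$, and with probability at most $1/3$ on the target $P\cup\{u\}$. With the same random choices, the two runs agree until $u$ is queried. So on the target $P$, each leaf is queried with probability at least $1/3$. ∎

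For example, $G_{2,D}$ has $n=3\cdot2^D-2$ vertices and requires more than $n/2$ queries, whereas (1) would give $O(\log\log n)$. Already the 46-vertex graph $G_{2,4}$ needs at least 24 queries, while the right-hand side of (1) is at most 12.

### 3.3 Tight bounds for graph families

**Theorem 10.** The bounds in Table 1 hold for all $D\ge2$. All implied constants are absolute.

**Table 1:** Worst-case value of $\operatorname{qc}(G)-h(G)$ over connected unweighted graphs of diameter at most $D$. In the last two rows, $H$ is any 3-connected graph on $s$ vertices.

| graph family | lower bound | upper bound |
|---|---|---|
| treewidth at most 2 | $\log D-1$ | $\lceil\log D\rceil+12$ |
| treewidth at most $t$, for $t\ge3$ | $(t-1)^D-2$ | $181\,(t-1)^D$ |
| planar | $2^D-2$ | $181\cdot2^D$ |
| $H$ minor-free, $5\le s\le8$ | $(s-3)^D-2$ | $O((s-3)^D)$ |
| $H$ minor-free, $s\ge9$ | $(s-3)^D-2$ | $O((2s-6)^D)$ |

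*Proof.* By Theorem 9,

$$\operatorname{qc}(G_{k,D})-h(G_{k,D})\ge k^D+k^{D-1}-k-2\ge k^D-2.$$

When applying Theorem 6, we use $\lceil\log D\rceil\le k^D$. We treat the families in turn.

**Treewidth at most two.** The upper bound is Corollary 7. A path with $D$ edges has a hull set of size two and $2D+2$ halfspaces, so it needs at least $\log D+1$ queries.

**Treewidth at most $t$.** Put $k=t-1$. The family contains $G_{k,D}$. Every minor of a graph in the family is $(t+1)$-colourable. If $K_2\vee M$ is such a minor, then $M$ is $(t-1)$-colourable, so $\kappa(G)\le k$. Every minor also has at most $t\le k^2$ times as many edges as vertices. Thus Theorem 6 applies with $C=180$.

**Planar graphs.** By Theorem 9, the graph $G_{2,D}$ has no $K_5$ or $K_{3,3}$ minor, so it is planar. If $K_2\vee M$ is planar, then $M$ is a forest, since a cycle in $M$ would give a $K_5$ minor. Hence planar graphs have $\kappa(G)\le2$. Their minors have at most three times as many edges as vertices, so again $C=180$.

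**$H$ minor-free graphs.** By Theorem 9, the family contains $G_{s-3,D}$. A graph in the family has no $K_s$ minor. So each graph $M$ in the definition of $\kappa$ has no $K_{s-2}$ minor.

Hadwiger's conjecture is known for $p\le6$: graphs without a $K_p$ minor are $(p-1)$-colourable [see Robertson et al., 1993]. This gives $\kappa(G)\le s-3$ for $s\le8$. For general $s$, Duchet and Meyniel [1982] proved that $M$ has a clique minor on at least $|V(M)|/(2\alpha(M)-1)$ vertices. This gives $\kappa(G)\le2(s-3)$. Theorem 6 yields both upper bounds. ∎

The hull set term is needed as well, because a star with $h$ leaves requires $h$ queries. Thus, for $t\ge3$, $D\ge2$ and $h\ge t+1$, the largest query complexity of a connected unweighted graph with $h(G)\le h$, $\operatorname{tw}(G)\le t$ and $d(G)\le D$ is

$$\Theta\big(h+(t-1)^D\big).$$

## 4 Discussion

**The earlier treewidth bound.** The closest work is that of Thiessen and Gärtner [2021]. Their Theorem 5 bounds step 4 by the size of a set $W^*_{=ab}$ of vertices equidistant from $a$ and $b$. Our results do not affect that theorem. To derive (1), they build a $K_{2,p}$ minor with $p=|W^*_{=ab}|$ and then use $p\le2\operatorname{tw}(G)$. This last step fails, since $K_{2,p}$ has treewidth at most two for every $p$. Their argument does give a bound for $K_{2,p}$ minor-free graphs, a family they later studied in the online setting [Thiessen and Gärtner, 2022].

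We use two ideas from their proof. One is to replace a query by an equidistant vertex nearer to the cut edge. The other is to take two branch sets from the two sides of that edge. Apart from (1), we know of no earlier bound on $\operatorname{qc}(G)-h(G)$ in terms of treewidth and diameter alone, and of none in terms of the diameter for planar graphs.

**Other learning settings.** Bressan et al. [2021] recover convex clusters under additional margin assumptions. For halfspaces defined by induced paths, Bressan et al. [2025] need a number of queries linear in the corresponding hull number, the VC dimension and $\log d(G)$. Theorem 9 excludes such a bound for geodesic halfspaces, whose VC dimension is at most $2\operatorname{tw}(G)+1$ [Thiessen and Gärtner, 2021]. Sokolov et al. [2025] give a self-directed learner that makes $O(\log n)$ mistakes on graphs excluding a fixed minor. Glantz and Meyerhenke [2017], Chepoi [2024] and Nair [2026] study how to enumerate halfspaces and how to separate sets by them.

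**Related combinatorics.** The halfspaces in Lemma 8 form a star in the sense of Hanneke and Yang [2015]. Elusive sequences are a metric counterpart of the sequences defining the eluder dimension [Russo and Van Roy, 2013]. Our construction was prompted by the outerplanar graphs with many vertices at pairwise odd distance described by Nešetřil and Ossona de Mendez [2015]. Exponential growth in the distance is also known for half graphs in powers of planar graphs [Sokołowski, 2021].

**Limitations.** Our bounds concern the worst case over a family. We do not claim that Algorithm 1 is near-optimal on each individual graph. For $s\ge9$, a factor of two remains in the base. A recent preprint reports counterexamples to Hadwiger's conjecture [OpenAI, 2026], so the colouring argument used for $s\le8$ should not be expected to close this gap for all $s$.

## 5 Extensions

**Teaching.** Let $\kappa(G)\le k$ with $k\ge2$. Every halfspace other than $\emptyset$ and $V$ is determined by the labels of one cut edge and of the queries in step 4. It therefore has a teaching set of size at most $2+Ck^{d(G)}$. By Lemma 8, every teaching set for $P$ in $G_{k,D}$ contains all leaves. So the rates $\Theta((t-1)^D)$ and $\Theta(2^D)$ of Table 1 also give the worst-case cost of teaching such a halfspace.

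**Weighted graphs.** Theorem 6 fails as soon as edges may have lengths 1 and 2. Take $K_{2,m}$ with parts $\{a,b\}$ and $\{u_1,\dots,u_m\}$. Give the edges at $a$ length 2 and the edges at $b$ length 1. Every edge is the unique shortest path between its endpoints, and the unique shortest path between $u_i$ and $u_j$ passes through $b$. So $\{a\}$ and all sets $\{a,u_i\}$ are halfspaces, and $m$ queries are needed. Yet $\{a,b\}$ is a hull set, the treewidth is at most two, and all distances are at most three.

**Directed graphs.** Theorem 6 also fails for unweighted directed graphs, where a convex set must contain the shortest paths in both directions. Take the arcs $a_1\leftrightarrow a_2$, and for $1\le i\le m$ the arcs $b\leftrightarrow u_i$, $u_i\to a_1$ and $a_2\to u_i$. The unique shortest path from $u_i$ to $u_j$ passes through $b$. All shortest paths among $a_1,a_2,u_i$ stay within these three vertices. So $\{a_1,a_2\}$ and all sets $\{a_1,a_2,u_i\}$ are halfspaces, and $m$ queries are needed. Here $\{a_1,b\}$ is a hull set, the diameter is three, and the underlying graph has treewidth at most three.

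## References

N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot. Packing and covering balls in graphs excluding a minor. *Combinatorica*, 2021.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Exact recovery of clusters in finite metric spaces using oracle queries. In *COLT*, 2021.

M. Bressan, V. Chepoi, E. Esposito, and M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.

V. Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 1982.

R. Glantz and H. Meyerhenke. On finding convex cuts in general, bipartite and plane graphs. *Theoretical Computer Science*, 2017.

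S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 2015.

A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 1984.

N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.

J. Nešetřil and P. Ossona de Mendez. On low tree-depth decompositions. *Graphs and Combinatorics*, 2015.

OpenAI. A counterexample to Hadwiger's conjecture. Preprint, github.com/openai/math, 2026.

N. Robertson, P. Seymour, and R. Thomas. Hadwiger's conjecture for $K_6$-free graphs. *Combinatorica*, 1993.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, and F. Orabona. Self-directed node classification on graphs. In *ALT*, 2025.

M. Sokołowski. Bounds on half graph orders in powers of sparse graphs. arXiv:2103.06218, 2021.

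M. Thiessen and T. Gärtner. Active learning of convex halfspaces on graphs. In *NeurIPS*, 2021.

M. Thiessen and T. Gärtner. Online learning of convex sets on graphs. In *ECML PKDD*, 2022.

A. Thomason. An extremal function for contractions of graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1984.
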